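\documentclass[a4paper, 10 pt, conference]{ieeeconf}
\usepackage{amsfonts,amsmath,amssymb,cite,latexsym}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}

\title{\LARGE \bf A Short Proof of a Corrected Small Gain Theorem for
Quantum Systems with Nonlinear Dynamic Uncertainties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
A theorem of Petersen asserts that a stable linear quantum system remains mean
square stable under Hamiltonian perturbations obeying two integral quadratic
constraints with gain $1/\gamma$, provided that a scalar transfer function has
$H^\infty$ norm below $\gamma/2$. We show by a two-mode example that this
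statement is false as printed. In the same formal power series setting, we give
a short proof of the same conclusion when the full $2\times2$ transfer function
matrix has norm below $\gamma$. This includes the printed statement for
one-mode nominal systems, and for all systems possessing the Lyapunov matrix
that the original argument requires. If the norm exceeds $\gamma$, the
conclusion fails for a suitable uncertainty system and suitable constants in
the constraints.
\end{abstract}

\section{Introduction}\label{sec:intro}
An open quantum system can be specified by a scattering matrix, coupling
operators and a Hamiltonian $(S,L,H)$, and its stability can be studied through
dissipation inequalities; see \cite{GJ09,JG10}. The paper \cite{PUJ} uses this
approach for a linear system whose Hamiltonian has a sector bounded
perturbation $f(z,z^*)$. The paper \cite{PET} lets the perturbation involve
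further, unmodelled modes, and replaces the sector bound by quantum stochastic
integral quadratic constraints (QSIQCs). Its main theorem asserts robust mean
square stability under a scalar small gain condition.

The argument in \cite{PET} uses a quadratic Lyapunov operator $V$ and three
commutator lemmas. One is proved by moving $V$ through the monomials
$z^k(z^*)^\ell$ one factor at a time, and the calculations for the other two
are omitted. The argument also needs a solution of a Riccati inequality with a
particular block symmetry. The inequality itself lacks this symmetry, so the
bounded real lemma does not supply such a solution. This gap cannot be filled:
Section \ref{sec:example} gives a counterexample to \cite[Theorem 1]{PET}, and
to \cite[Theorem 4]{PUJ}. Thus we do not prove the printed statement in its
full generality.

Our main result, Theorem \ref{T1}, keeps the systems, the uncertainty class and
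the conclusion of \cite{PET}, and corrects the frequency domain condition. Its
proof needs neither the three lemmas nor any block symmetry of the Lyapunov
matrix. We commute the perturbation only with \emph{linear} operators, for
which the commutator is a first derivative. A single product then has its
factors in the wrong order for the QSIQCs, and one more derivative reverses it.

Two further results, which are not used in this proof, show what the correction
costs. Corollary \ref{C1} recovers the printed theorem whenever the symmetric
Riccati solution exists, and also for every one-mode nominal system. Theorem
\ref{T2} shows that, apart from a case of equality, no weaker condition on a
stable nominal system and $\gamma$ gives the conclusion for all uncertainty
systems and all values of the other constants in the QSIQCs.

Several ingredients are borrowed. The scheme of a Riccati inequality, completion
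of squares and time averaging is that of \cite{PUJ,PET}, and the full transfer
function matrix appears for quadratic perturbations in \cite[Theorem 3]{PUJ}.
The papers \cite{VP,SVP} compute the drift first and then apply the It\^o
product rule, as we do, for other classes of perturbations. Our unstable
examples use pairings of oscillators of the kind studied in \cite{TC}, and
Theorem \ref{T2} adapts the classical rank one argument for necessity in the
small gain theorem; see \cite{ZDG}.

\section{Quantum Systems with Dynamic Uncertainties}\label{sec:systems}
We recall the model of \cite{PET}. The symbol $^*$ is the operator adjoint,
$^\#$ is the entrywise adjoint or conjugate, and $^\dagger$ is $^\#$ followed by
transposition. We write $\re X=(X+X^*)/2$. For vectors of operators,
$[X,Y^\dagger]$ is the matrix with entries $[X_j,Y_k^*]$. Let $a$ be the vector
of the $n$ nominal annihilation operators, and put
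\[
x=\begin{bmatrix}a\\a^\#\end{bmatrix},\quad
J=\begin{bmatrix}I&0\\0&-I\end{bmatrix},\quad
\Sigma=\begin{bmatrix}0&I\\I&0\end{bmatrix},
\]
with block sizes determined by the context. Then $[x,x^\dagger]=J$. The
uncertainty has its own annihilation operators $b$, and the entries of
$b,b^\#$ commute with those of $x$.

The system has $S=I$ and
\begin{equation}\label{model}
H=\tfrac12x^\dagger Mx+f,\quad
L=\begin{bmatrix}L_a\\L_b\end{bmatrix},\quad
\begin{bmatrix}L_a\\L_a^\#\end{bmatrix}=N_ax,
\end{equation}
where $M=M^\dagger=\Sigma M^\#\Sigma$ and $L_b$ is linear in $b,b^\#$. The
perturbation is a formal series in a scalar operator $z=\tilde Ex$:
\begin{equation}\label{series}
f=\sum_{k,\ell\geq0}S_{k\ell}(b,b^\#)z^k(z^*)^\ell,\qquad
S_{k\ell}=S_{\ell k}^*.
\end{equation}
The derivatives $\partial_z,\partial_{z^*}$ are taken term by term, keeping this
order of factors. Define
\[
w_1=(\partial_zf)^*,\qquad w_2=(\partial_z^2f)^*.
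\]
The symmetry of the coefficients gives $w_1=\partial_{z^*}f$, and shows that
$\partial_{z^*}\partial_zf$ equals its adjoint.

The generator of the system is
\[
\mathcal G(X)=-\imath[X,H]
+\tfrac12\sum_j\left(L_j^*[X,L_j]+[L_j^*,X]L_j\right).
\]
Expanding the commutators gives the It\^o product rule
\begin{equation}\label{ito}
\mathcal G(XY)=\mathcal G(X)Y+X\mathcal G(Y)+\sum_j[L_j^*,X][Y,L_j].
\end{equation}
Let $X(t)$ be the Heisenberg evolution of $X$, with vacuum input fields, and let
$\langle\cdot\rangle$ be the quantum expectation. We work under the analytic
conventions of \cite{PET}: series may be manipulated term by term, the
expectations used are finite and locally integrable in time, and for $V$
quadratic in $x$,
\begin{equation}\label{dynkin}
\langle V(T)\rangle-\langle V(0)\rangle
=\int_0^T\langle\mathcal G(V)(t)\rangle\,dt.
\end{equation}

Write $\Av(X)=\limsup_{T\to\infty}\frac1T\int_0^T\langle X(t)\rangle dt$. Given
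$\gamma>0$ and $\delta_1,\delta_2\geq0$, the set $\mathcal W$ consists of the
perturbations (\ref{series}) which satisfy the QSIQCs
\begin{equation}\label{iqc}
\Av(w_1w_1^*-\gamma^{-2}zz^*)\leq\delta_1,\quad
\Av(w_2w_2^*)\leq\delta_2.
\end{equation}
In \cite{PET} these are imposed for a class of exosystems, which supply the
input $z(t)$ to the modes $b$. Our stability proof uses them only for the
interconnection (\ref{model}). Our unstable examples satisfy them for every
such exosystem.

\begin{definition}
The uncertain system is \emph{robustly mean square stable} if there is a
constant $c>0$ with $\Av(x^\dagger x)\leq c$ for all $f\in\mathcal W$.
\end{definition}

\section{Main Results}\label{sec:main}
Introduce
\[
E=\begin{bmatrix}\tilde E\\\tilde E^\#\Sigma\end{bmatrix},\quad
\zeta=Ex=\begin{bmatrix}z\\z^*\end{bmatrix},\quad
u=\begin{bmatrix}w_1\\w_1^*\end{bmatrix},
\]
\[
F=-\imath JM-\tfrac12JN_a^\dagger JN_a,\qquad B=-\imath JE^\dagger,
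\]
and the $2\times2$ transfer function matrix $G(s)=E(sI-F)^{-1}B$. The hypothesis
of \cite[Theorem 1]{PET} is that $F$ is Hurwitz and
\begin{equation}\label{old}
\|G_{22}\|_\infty
=\|\tilde E^\#\Sigma(sI-F)^{-1}J\Sigma\tilde E^T\|_\infty<\gamma/2.
\end{equation}
This ignores the off-diagonal entries of $G$. We replace it by
\begin{equation}\label{new}
\|G\|_\infty<\gamma.
\end{equation}

\begin{theorem}\label{T1}
If $F$ is Hurwitz and (\ref{new}) holds, then the uncertain system of Section
\ref{sec:systems} is robustly mean square stable.
\end{theorem}

The only result quoted in the proof is the classical strict bounded real lemma,
which is also used in \cite{PET}.

\begin{lemma}[See \cite{PAJ,ZDG}]\label{brl}
For matrices $F,B,E$ of compatible sizes, $F$ is Hurwitz and
$\|E(sI-F)^{-1}B\|_\infty<\gamma$ if and only if some Hermitian $P>0$ satisfies
\begin{equation}\label{riccati}
F^\dagger P+PF+PBB^\dagger P+\gamma^{-2}E^\dagger E<0.
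\end{equation}
\end{lemma}

(The complex case follows from the real one: separate real and imaginary parts,
and average the resulting quadratic form with its image under multiplication by
$\imath$. The solutions of (\ref{riccati}) form a convex set.)

\medskip\noindent
{\em Proof of Theorem \ref{T1}.}
If $X$ is linear in $x$, then $[X,\cdot\,]$ is a derivation which annihilates
functions of $b,b^\#$ and sends $z,z^*$ to scalars. Hence, for any series
$\phi$ ordered as in (\ref{series}),
\begin{equation}\label{chain}
[X,\phi]=[X,z]\,\partial_z\phi+[X,z^*]\,\partial_{z^*}\phi.
\end{equation}
In particular, $-\imath[x,f]=-\imath[x,\zeta^\dagger]u=Bu$. The other terms of
$\mathcal G(x)$ are $-\imath JMx$ and
$-\frac12[x,(N_ax)^\dagger]JN_ax$, whose sum is the usual linear drift $Fx$.
Thus
\begin{equation}\label{drift}
\mathcal G(x)=Fx+Bu.
\end{equation}

Take $P$ from Lemma \ref{brl}, and $\epsilon>0$ such that the left side of
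(\ref{riccati}) is at most $-\epsilon I$. Put $V=x^\dagger Px\geq0$ and
$v=B^\dagger Px$. By (\ref{ito}), (\ref{drift}) and (\ref{riccati}),
\begin{align}
\mathcal G(V)&=x^\dagger(F^\dagger P+PF)x+2\re(u^\dagger v)+\lambda\nonumber\\
&\leq-\epsilon x^\dagger x-\gamma^{-2}\zeta^\dagger\zeta-v^\dagger v
+2\re(u^\dagger v)+\lambda,\label{diss}
\end{align}
where $\lambda=\sum_j[x,L_j]^\dagger P[x,L_j]$ is a scalar.

Now $u^\dagger v=w_1^*v_1+w_1v_2$. Since (\ref{iqc}) controls $w_1w_1^*$ rather
than $w_1^*w_1$, we reverse the first product. By (\ref{chain}), with the scalar
$\mu=[v_1,z]$,
\[
[v_1,w_1^*]=\mu w_2^*+[v_1,z^*]\,\partial_{z^*}\partial_zf.
\]
The last term has zero real part, because $[v_1,z^*]$ is a diagonal entry of
$[v,\zeta^\dagger]=\imath B^\dagger PB$ and so is purely imaginary. Using
$2\re(XY^*)\leq XX^*+YY^*$, we therefore obtain
\begin{align*}
2\re(u^\dagger v)&=2\re(v_1w_1^*+w_1v_2-\mu w_2^*)\\
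&\leq v_1v_1^*+v_2^*v_2+2w_1w_1^*+w_2w_2^*+|\mu|^2.
\end{align*}
Substitution into (\ref{diss}) gives
\[
\mathcal G(V)+\epsilon x^\dagger x
\leq2(w_1w_1^*-\gamma^{-2}zz^*)+w_2w_2^*+c_0,
\]
where the real scalar $c_0=\lambda+|\mu|^2+[v_1,v_1^*]+\gamma^{-2}[z,z^*]$ does
not depend on $f$. Average over $[0,T]$ and let $T\to\infty$. By
(\ref{dynkin}), $\langle V(T)\rangle\geq0$ and (\ref{iqc}),
\[
\Av(x^\dagger x)\leq(2\delta_1+\delta_2+c_0)/\epsilon.
\]
This proves the theorem. \hfill$\Box$

\medskip
We next compare (\ref{old}) with (\ref{new}). Let $B_1,B_2$ be the columns of
$B$, and let $C_1,C_2$ be the rows of $E$. The unjustified step in \cite{PET},
at its inequality (32), is the existence of a Hermitian matrix
$P=\Sigma P^\#\Sigma>0$ such that
\begin{equation}\label{oldriccati}
F^\dagger P+PF+4PB_2B_2^\dagger P+\gamma^{-2}C_2^\dagger C_2<0.
\end{equation}

\begin{corollary}\label{C1}
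Let $F$ be Hurwitz and let (\ref{old}) hold. Then (\ref{new}) holds, and the
system is robustly mean square stable, in each of the following cases:
\begin{enumerate}
\item (\ref{oldriccati}) has a Hermitian solution $P=\Sigma P^\#\Sigma>0$;
\item $\|G_{21}\|_\infty\leq\gamma/2$;
\item $n=1$.
\end{enumerate}
\end{corollary}

\noindent{\em Proof:}
The map $X\mapsto\Sigma X^\#\Sigma$ fixes $F$, $B$ and $E$. Hence
$G(s)=\Sigma G(s^*)^\#\Sigma$, so that $\|G_{11}\|_\infty=\|G_{22}\|_\infty$ and
$\|G_{12}\|_\infty=\|G_{21}\|_\infty$.

1) The same map turns (\ref{oldriccati}) into the corresponding inequality for
$B_1,C_1$. The sum of the two is (\ref{riccati}) for the matrix $2P$.

2) Splitting $G$ into its diagonal and off-diagonal parts gives
$\|G\|_\infty\leq\|G_{22}\|_\infty+\|G_{21}\|_\infty<\gamma$.

3) Write $G(s)=R(s)/\det(sI-F)$, where
\[
R(s)=E\adj(sI-F)B=R(0)+sEB
\]
and $EB=-\imath\theta J$ with $\theta=[z,z^*]$ real. The characteristic
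polynomial of $F$ is real and Hurwitz, so $\det F>0$. By the symmetry of $G$,
there are constants $\alpha,\rho$ with
\[
R(\imath\omega)=\begin{bmatrix}\alpha+\theta\omega&\rho\\
\rho^*&\alpha^*-\theta\omega\end{bmatrix}.
\]
Here $|\alpha|^2-|\rho|^2=\det R(0)=|\det E|^2\det F\geq0$. At each $\omega$, one
of the diagonal entries has modulus at least $|\alpha|\geq|\rho|$. Hence
$\|G_{21}\|_\infty\leq\|G_{22}\|_\infty$, and case 2 applies. \hfill$\Box$

\medskip
Like the theorem of \cite{PET}, Theorem \ref{T1} places no restriction on
$L_b$, $\delta_1$ or $\delta_2$. In that generality, $\|G\|_\infty\leq\gamma$
is necessary.

\begin{theorem}\label{T2}
Let $F$ be Hurwitz and $\|G\|_\infty>\gamma$. Let $b$ have two modes, with
$L_b=\sqrt2\,b$. Then, for $\delta_2=0$ and some $\delta_1$, there are a
quadratic $f\in\mathcal W$ and a coherent initial state with
$\Av(x^\dagger x)=\infty$.
\end{theorem}

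\noindent{\em Proof:}
By continuity, $\|G(\imath\omega)\|>\gamma$ for some real $\omega\neq0$. Choose
$g,h\in\mathbb C^2$ with $|g||h|<1/\gamma$ and
$r=h^\dagger G(\imath\omega)g>1$. Put $\xi=b_1+b_2^*$ and
$\eta=(b_1-b_2^*)/2$. Then $[\xi,\eta^*]=[\eta,\xi^*]=1$, and all other pairs
among $\xi,\eta,\xi^*,\eta^*$ commute. For $0<\beta<1$, let
\begin{align*}
y&=\sqrt\beta\,(g\xi-\imath h\eta),\\
f&=2\re\left(\imath(1-\beta+\imath\omega)\eta^*\xi+\zeta^\dagger y\right).
\end{align*}
Then $w_2=0$, $u=y+\Sigma y^\#$ and
\begin{align*}
\mathcal G(\xi)&=(\imath\omega-\beta)\xi+\sqrt\beta\,h^\dagger\zeta,\\
\mathcal G(\eta)&=(\imath\omega+\beta-2)\eta-\imath\sqrt\beta\,g^\dagger\zeta.
\end{align*}
The uncertainty is therefore a stable linear system. Its transfer function from
$\zeta$ to $u$ is $\Delta(s)=D(s)+\Sigma D(s^*)^\#\Sigma$, where
\[
D(s)=\frac{\beta gh^\dagger}{s-\imath\omega+\beta}
-\frac{\beta hg^\dagger}{s-\imath\omega+2-\beta}.
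\]
Every real frequency is at distance at least $|\omega|$ from one of
$\pm\omega$. Hence $\|\Delta\|_\infty\leq|g||h|+O(\beta)<1/\gamma$ for small
$\beta$.

For any exosystem, $u=\Delta\zeta+u_0$, where $u_0$ is the response to the
initial operators and the vacuum noise. By stability,
$\langle u_0^\dagger u_0\rangle$ has a finite limit, independent of the exosystem
and the initial state. Causality, Plancherel's theorem for the seminorm
$\langle X^\dagger X\rangle^{1/2}$ and the triangle inequality give a constant
$K$, depending only on $\gamma\|\Delta\|_\infty<1$, such that
\[
\int_0^T\langle u^\dagger u-\gamma^{-2}\zeta^\dagger\zeta\rangle dt
\leq K\int_0^T\langle u_0^\dagger u_0\rangle dt.
\]
Since $w_1$ is linear in $b,b^\#$, the operator on the left differs from
$2(w_1w_1^*-\gamma^{-2}zz^*)$ by a scalar. Thus (\ref{iqc}) holds for some
$\delta_1$.

Now put $s=\imath\omega+\beta\tau$. As $\beta\to0$,
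\[
\det(I-G(s)\Delta(s))\to1-\frac{r}{\tau+1}
\]
locally uniformly on $\re\tau>0$. The limit vanishes at $\tau=r-1>0$. By
Hurwitz's theorem on zeros of holomorphic functions, for small $\beta$ there are
$s_0$ with $\re s_0>0$ and $\zeta_0\neq0$ such that
$\zeta_0=G(s_0)\Delta(s_0)\zeta_0$. The linear equations for the means of
$x,b,b^\#$ then have a complex solution whose $\zeta$ output is
$e^{s_0t}\zeta_0$. The mean vectors of coherent states span the state space of
these equations over $\mathbb C$. So, for some coherent state, the time averages
of $|\langle x(t)\rangle|^2\leq\langle x(t)^\dagger x(t)\rangle$ are unbounded.
\hfill$\Box$

\section{Illustrative Examples}\label{sec:example}
\subsection{A Counterexample to the Scalar Condition}
Let $n=2$, $q_j=(a_j+a_j^*)/\sqrt2$ and $p_j=(a_j-a_j^*)/(\imath\sqrt2)$. Take
\[
M=\diag(1,-1,1,-1),\quad L_a=\sqrt2\,a,\quad z=q_1+\imath q_2.
\]
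Then $\tilde E=[\,1\ \ \imath\ \ 1\ \ \imath\,]/\sqrt2$, and
\[
F=\diag(-1-\imath,\,-1+\imath,\,-1+\imath,\,-1-\imath)
\]
is Hurwitz. The transfer function in (\ref{old}) is
\[
\frac12\left(\frac1{s+1+\imath}+\frac1{s+1-\imath}
-\frac1{s+1-\imath}-\frac1{s+1+\imath}\right),
\]
which is identically zero. The hypotheses of \cite[Theorem 1]{PET} therefore
hold for every $\gamma>0$.

Let $f=zz^*/\gamma$. Then $w_1=z/\gamma$ and $w_2=0$, so both operators averaged
in (\ref{iqc}) vanish. Hence $f\in\mathcal W$ for all $\delta_1,\delta_2\geq0$,
whatever $L_b$ and the exosystems may be. The Hamiltonian is
\[
H=\tfrac12(q_1^2+p_1^2)-\tfrac12(q_2^2+p_2^2)+(q_1^2+q_2^2)/\gamma,
\]
and so
\[
\frac{d}{dt}\begin{bmatrix}\langle q_2\rangle\\\langle p_2\rangle\end{bmatrix}
=\begin{bmatrix}-1&-1\\1-2/\gamma&-1\end{bmatrix}
\begin{bmatrix}\langle q_2\rangle\\\langle p_2\rangle\end{bmatrix}.
\]
For every $\gamma<1$, this matrix has the positive eigenvalue
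$\sqrt{2/\gamma-1}-1$. For instance, if $\gamma=2/5$ and the initial means are
$(1,-2)$, then $\langle q_2(t)\rangle=e^t$ and
$\langle x(t)^\dagger x(t)\rangle\geq e^{2t}$. This contradicts
\cite[Theorem 1]{PET}. Since $f$ is static, it also contradicts
\cite[Theorem 4]{PUJ}.

In this example $G_{11}=G_{22}=0$, but $G_{21}(s)=-2/(s^2+2s+2)$, so
$\|G\|_\infty=1$. Theorem \ref{T1} gives robust stability for all $\gamma>1$,
and thus locates the threshold exactly.

\subsection{The Optical Parametric Amplifier}
The amplifier model analyzed in \cite{PET} has $z=a$ and
\[
F=\begin{bmatrix}-\kappa_a/2&-\chi\bar b\\-\chi\bar b^*&-\kappa_a/2\end{bmatrix},
\qquad\gamma=\frac{\kappa_b}{8\chi^2|\bar a|^2}.
\]
Here $\kappa_a,\kappa_b>0$ are damping rates, $\chi>0$ is the coupling constant,
and $\bar a\neq0$ and $\bar b$ are steady state amplitudes. Since $F$ is
Hermitian and $E,B$ are unitary,
$\|G\|_\infty=(\kappa_a/2-\chi|\bar b|)^{-1}$ whenever
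$\kappa_a>2\chi|\bar b|$. Theorem \ref{T1} therefore gives robust mean square
stability if
\[
2\chi|\bar b|+16\chi^2|\bar a|^2/\kappa_b<\kappa_a.
\]
By case 3 of Corollary \ref{C1}, this is implied by the condition
$4\chi^2|\bar b|^2/\kappa_a+32\chi^2|\bar a|^2/\kappa_b<\kappa_a$ of \cite{PET},
which thus remains valid for this model. When $\bar b=0$, the admissible range
of $|\bar a|^2$ is doubled.

\section{Conclusions}\label{sec:conclusions}
The scalar small gain condition of \cite{PET} is sufficient for one nominal
mode, but can fail for two. With $F$ Hurwitz and $\|G\|_\infty<\gamma$, robust
mean square stability follows from a chain rule, the It\^o product rule and the
ordinary strict bounded real lemma. If $\|G\|_\infty>\gamma$, a linear dynamic
uncertainty satisfying the QSIQCs for some $\delta_1$ destabilizes the system.
We have not treated the boundary case $\|G\|_\infty=\gamma$.

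\begin{thebibliography}{9}
\bibitem{GJ09}
J.~Gough and M.~R. James, ``The series product and its application to quantum
feedforward and feedback networks,'' \emph{IEEE Trans. Automat. Control},
vol.~54, no.~11, pp. 2530--2544, 2009.

\bibitem{JG10}
M.~R. James and J.~Gough, ``Quantum dissipative systems and feedback control
design by interconnection,'' \emph{IEEE Trans. Automat. Control}, vol.~55,
no.~8, pp. 1806--1821, 2010.

\bibitem{PUJ}
I.~R. Petersen, V.~Ugrinovskii, and M.~R. James, ``Robust stability of uncertain
quantum systems,'' in \emph{Proc. American Control Conference}, 2012. Theorem
numbers refer to arXiv:1203.2676.

\bibitem{PET}
I.~R. Petersen, ``Robust stability of quantum systems with nonlinear dynamic
uncertainties,'' arXiv:1309.0576, 2013.

\bibitem{VP}
I.~G. Vladimirov and I.~R. Petersen, ``Risk-sensitive dissipativity of linear
quantum stochastic systems under Lur'e type perturbations of Hamiltonians,'' in
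\emph{Proc. Australian Control Conference}, 2012, pp. 247--252;
arXiv:1205.3566.

\bibitem{SVP}
A.~Kh. Sichani, I.~G. Vladimirov, and I.~R. Petersen, ``Robust mean square
stability of open quantum stochastic systems with Hamiltonian perturbations in a
Weyl quantization form,'' arXiv:1503.02122, 2015.

\bibitem{TC}
M.~Tsang and C.~M. Caves, ``Evading quantum mechanics,'' \emph{Phys. Rev. X},
vol.~2, 031016, 2012; arXiv:1203.2317.

\bibitem{ZDG}
K.~Zhou, J.~Doyle, and K.~Glover, \emph{Robust and Optimal Control}.
Prentice-Hall, 1996.

\bibitem{PAJ}
I.~R. Petersen, B.~D.~O. Anderson, and E.~A. Jonckheere, ``A first principles
solution to the non-singular $H^\infty$ control problem,'' \emph{Int. J. Robust
Nonlinear Control}, vol.~1, no.~3, pp. 171--185, 1991.
\end{thebibliography}

\end{document}
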